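# The Sample Complexity of $L_p$-Testing Convexity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to polylogarithmic factors, how many uniformly random samples are needed to test convexity of a function $f\colon[0,1]^d\to[0,1]$ with respect to the $L_p$ distance. For every fixed $d\ge1$ and $p\ge1$, the answer is
$$\varepsilon^{-\max\{p,\ d(3d-1)/(8d-2)\}}.$$
The lower bound holds for testers with two-sided error that see exact function values. The upper bound is attained, with one-sided error, by checking whether some convex function into $[0,1]$ fits the sample. Berman, Raskhodnikova and Yaroslavtsev obtained the exponent $p(d/2+1)$ for this problem by learning, and the only lower bound we know of was the trivial exponent $p$. It follows that for $d\ge3$, $L_1$-testing convexity from samples is polynomially cheaper than learning, and that their reduction from $L_p$-testing to $L_1$-testing loses a polynomial factor here for every $p>1$.

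## 1 Introduction

Suppose that the values of an unknown function are observed at random points. How many observations does it take to tell whether a convex model is adequate? The $L_p$-testing framework of Berman, Raskhodnikova and Yaroslavtsev [5] makes this question precise. Let $\mathcal C$ be the class of convex functions $[0,1]^d\to[0,1]$. For a measurable $f\colon[0,1]^d\to[0,1]$, let
$$d_p(f,\mathcal C)=\inf_{g\in\mathcal C}\Big(\int|f-g|^p\Big)^{1/p}.$$

**Definition 1.1** (Sample-based tester). *A* sample-based $L_p$-tester for convexity *gets a parameter $\varepsilon$ and pairs $(x,f(x))$ for independent uniform points $x\in[0,1]^d$. With probability at least $2/3$, it must accept if $f\in\mathcal C$ and reject if $d_p(f,\mathcal C)\ge\varepsilon$. It has* one-sided error *if it never rejects a function in $\mathcal C$.*

The only convexity tester in [5] that works in every dimension is sample-based. It learns the function and uses $O(\varepsilon^{-p(d/2+1)})$ samples for fixed $d$ [5, Corollary A.2]. The lower bound given there is $\Omega(\varepsilon^{-p})$. That paper also asks, for properties in general, whether treating $p>1$ directly can beat running an $L_1$-tester with parameter $\varepsilon^p$.

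**Previous work on testing convexity.** The closest result is due to Berman, Murzabulatov and Raskhodnikova [4], who showed that $\Theta(\varepsilon^{-4/3})$ uniform samples are needed to test convexity of a planar *set*. Convex sets in high dimension are studied in [6, 7, 8, 15]. Convex functions on discrete domains are studied in [3, 14], with chosen queries and Hamming distance. We are not aware of an earlier lower bound above $\varepsilon^{-p}$ for the problem in Definition 1.1 in any fixed dimension.

### 1.1 Our Results

Let
$$\alpha=\alpha_d=\frac{d(3d-1)}{8d-2}=\frac{3d}{8}-O(1).$$

**Theorem 1.2** (Lower bound). *Fix $d\ge1$ and $p\ge1$. Every sample-based $L_p$-tester for convexity on $[0,1]^d$, even with two-sided error, uses $\tilde\Omega(\varepsilon^{-\max\{p,\alpha\}})$ samples.*

**Theorem 1.3** (Matching tester). *Fix $d\ge1$ and $p\ge1$. There is a sample-based $L_p$-tester for convexity on $[0,1]^d$ that has one-sided error and uses $\tilde O(\varepsilon^{-\max\{p,\alpha\}})$ samples.*

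The tildes hide factors $(\log 1/\varepsilon)^{C}$, where $C$ depends on $d$ and $p$. Both theorems remain true if distance is measured to all real-valued convex functions. The lower bound does not apply to testers that choose their queries.

| $d$ | $p=1$: upper bound of [5] | $p=1$: tight | $p=2$: upper bound of [5] | $p=2$: tight |
|---|---|---|---|---|
| 2 | 2 | 1 | 4 | 2 |
| 3 | 5/2 | 12/11 | 5 | 2 |
| 4 | 3 | 22/15 | 6 | 2 |
| 6 | 4 | 51/23 | 8 | 51/23 |

Table 1.1: The exponent of $1/\varepsilon$ in the sample complexity of $L_p$-testing convexity.

**Testing versus learning.** Learning $\mathcal C$ to $L_1$ error $\varepsilon$ takes $\Omega(\varepsilon^{-d/2})$ samples, since that many disjoint caps of a paraboloid can be flattened independently. For $d\ge3$ we have $1<\alpha<d/2$, so $L_1$-testing is polynomially cheaper.

**The role of $p$.** For $d\ge 3$, running an optimal sample-based $L_1$-tester with parameter $\varepsilon^p$ gives the exponent $p\alpha$. The true exponent is $\max\{p,\alpha\}$. So for convexity in this model, the question of [5] has a positive answer. For $p\le\alpha$, the $L_p$ and $L_1$ problems even have the same exponent.

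### 1.2 Techniques

The following heuristic explains the exponent. Perturb a paraboloid by concave bumps of width $\eta=\sqrt\varepsilon$. With $Q$ samples, neighboring points are at distance about $Q^{-1/d}$, and they determine the gradient to about that accuracy. Let $\theta=\eta Q^{1/d}$. Three points in one bump contradict convexity only if they are collinear to relative accuracy $\theta$. Otherwise a change of gradient explains their values. There are about $Q\cdot\theta^{2d}\cdot\theta^{d-1}$ such triples, and this equals 1 when $Q=\varepsilon^{-\alpha}$.

For the lower bound, we add Gaussian noise at every scale and show that, on the sample, each bump coincides with a small shift of the noise. Matching moments then hides the heights of the bumps. Moment matching through polynomial approximation goes back to [12]. It was used for shape constraints on distributions in [9].

For the upper bound, we repeatedly improve a convex approximation $g$ of $f$, and show that any obstruction yields many nearly collinear witnesses. We work in neighborhoods adapted to $g$, which are projections of the Macbeath regions of convex geometry [2, 10]. We count them by polarity, as in [1], together with Minty's change of variables [13]. We also use the Hyers–Ulam argument for approximately convex functions [11].

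**Notation.** Throughout, $d$ and $p$ are fixed, $\varepsilon$ is sufficiently small, and $L=\ln(1/\varepsilon)$. Implicit constants depend only on $d$ and $p$. We write $|x|$ for Euclidean length and $|S|$ for volume (outer measure, if $S$ is not known to be measurable).

## 2 The Lower Bound

We begin with the term $\varepsilon^{-p}$. Let $w=(2\varepsilon)^p$, and let $f$ be the indicator of the slab $|x_1-\frac12|<w/2$. For convex $\psi$ and $x$ in the slab, the difference $D=f-\psi$ satisfies $2D(x)-D(x+we_1)-D(x-we_1)\ge2$. So $|D|\ge1/2$ at one of these three points, and $\int|D|^p\ge w2^{-p}=\varepsilon^p$. Distinguishing $f$ from the zero function takes $\Omega(1/w)$ samples.

This proves Theorem 1.2 for $d\le2$, where $\alpha<1$. In the rest of this section $d\ge3$. Since $d_p\ge d_1$, it is enough to prove the bound $\tilde\Omega(\varepsilon^{-\alpha})$ for $p=1$.

### 2.1 The hard distributions

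Let $k=\lceil2dL\rceil$ and $\gamma=1/k^2$.

**Lemma 2.1.** *There are distributions $\mathcal A_{\rm yes}$ on $[0,1]$ and $\mathcal A_{\rm no}$ on $[0,1]\cup\{1+\gamma\}$ with the same first $k$ moments, such that $\mathcal A_{\rm no}$ has mass at least $1/4$ at $1+\gamma$.*

*Proof.* By the extremal property of the Chebyshev polynomial $T_k$, every polynomial $P$ of degree at most $k$ satisfies $|P(1+\gamma)|\le T_k(1+2\gamma)\max_{[0,1]}|P|$. Here $T_k(1+2\gamma)\le\cosh2<4$. By the Hahn–Banach and Riesz theorems, there is a signed measure $m=m_+-m_-$ on $[0,1]$, of total variation at most 4, with $\int P\,dm=P(1+\gamma)$ for all such $P$. Normalize the measures $m_+$ and $m_-+\delta_{1+\gamma}$, which have the same mass. □

Let $\eta=1/\lfloor(L^3\varepsilon)^{-1/2}\rfloor$. Partition the domain into cubes of side $\eta$ with centers $z_i$, and define the *bumps*
$$b_i(x)=\max\{0,\ \eta^2/4-|x-z_i|^2\}.$$
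Each $b_i$ is $\eta$-Lipschitz and vanishes outside its cube.

Fix a smooth function $\chi$ that equals 1 on $[-2,2]^d$ and vanishes outside $[-3,3]^d$. A *scale* is a number $\rho=2^j\eta\le1$ with integer $j\ge0$. For each scale $\rho$, each $z\in\rho\mathbb Z^d\cap[0,1]^d$, and each $e(y)\in\{1,y_1,\dots,y_d\}$, form the *noise function*
$$L^{-5}\rho^2\,\chi\Big(\frac{x-z}{\rho}\Big)\,e\Big(\frac{x-z}{\rho}\Big).$$
Let $W_\xi$ be the linear combination of the noise functions with coefficient vector $\xi$. Our random function is
$$f(x)=\frac1{5d}\Big(1+\big(1+\tfrac\gamma4\big)|x|^2+W_\xi(x)+\sum_ia_ib_i(x)\Big).$$
Here $\xi$ is a standard Gaussian vector. The $a_i$ are drawn independently, from $\mathcal A_{\rm yes}$ in the yes case and from $\mathcal A_{\rm no}$ in the no case.

**Lemma 2.2.** *With probability $1-o(1)$, the function $f$ has values in $[0,1]$, is convex in the yes case, and is at $L_1$ distance at least $\varepsilon$ from every real-valued convex function in the no case.*

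*Proof.* The vector $\xi$ has $\varepsilon^{-O(1)}$ coordinates, so with probability $1-o(1)$ all are at most $L$ in absolute value. Each point lies in the support of $O(L)$ noise functions. Hence $|W_\xi|$ and the operator norm of its Hessian are $O(L^{-3})\le\gamma/4$. The claim about the range follows.

If all $a_i\in\{0,1\}$, then $|x|^2+\sum a_ib_i$ is the maximum of $|x|^2$ and some affine functions. By averaging, it is convex whenever all $a_i\in[0,1]$. The function $\frac\gamma4|x|^2+W_\xi$ is convex too. This settles the yes case.

In the no case, with probability $1-o(1)$ at least a fifth of the $a_i$ equal $1+\gamma$. Inside the ball of radius $\eta/2$ around such a $z_i$, the Hessian of $f$ is at most $-\frac{\gamma}{5d}I$. Let $\psi$ be convex, $D=f-\psi$, and $|v|=\eta/4$. Then
$$2D(x)-D(x+v)-D(x-v)\ge\frac{\gamma|v|^2}{5d}\qquad\text{for }|x-z_i|<\eta/4.$$
Integrating shows that the ball contributes $\Omega(\gamma\eta^{d+2})$ to $\int|D|$. The total is $\Omega(\gamma\eta^2)=\Omega(L\varepsilon)\ge\varepsilon$. □

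### 2.2 Absorbing the bumps into the noise

Let $Q\le\eta^{-2\alpha}/\Lambda$, where $\Lambda$ is a sufficiently large constant power of $L$.

**Lemma 2.3.** *With probability $1-o(1)$, a set of $Q$ uniform points has the following property. For every $i$ there is a vector $u_i$ with $|u_i|\le1/4$ such that $W_{u_i}=b_i$ at all $Q$ points.*

*Proof.* If cube $i$ contains no sample point, take $u_i=0$. Otherwise it suffices to find a scale $\rho\ge L^8\eta$ and an affine function $A$ such that
$$|\nabla A|\le2\rho/L^8,\qquad A=b_i\ \text{ at all sample points within distance }4\sqrt d\,\rho\text{ of }z_i.\tag{1}$$
To see this, choose $z\in\rho\mathbb Z^d\cap[0,1]^d$ with $\|z-z_i\|_\infty\le\rho$. The function $A(x)\chi((x-z)/\rho)$ equals $b_i$ on the whole sample. Indeed, the cutoff is 1 on cube $i$, and at every other sample point either $A$ or the cutoff vanishes. Moreover $|A(z)|\le\eta^2+O(\rho|\nabla A|)=O(\rho^2/L^8)$. So this function is a combination of $d+1$ noise functions with coefficients $O(L^{-3})$.

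Put $\theta=\eta^{d/(4d-1)}$. The definition of $\alpha$ gives
$$Q\le\theta^{1-3d}/\Lambda\qquad\text{and}\qquad Q\eta^d\le\theta^d.$$
Let $\rho_0$ be the smallest scale that is at least $L^8\eta$, and let $r=4\sqrt d\,\rho_0$. A triple of sample points is *close* if its diameter is at most $2r$. Its *width* is the distance from its longest side to the remaining point, divided by $\eta$. For $\omega\le2$, the expected number of close triples of width at most $\omega$ is
$$O\big(Q^3\cdot r^d\cdot r(\omega\eta)^{d-1}\big)\le L^{O(1)}\Lambda^{-1}(\omega/\theta)^{d-1}.$$
For large enough $\Lambda$, Markov's inequality therefore gives the following with probability $1-o(1)$.

1. No close triple has width at most $\theta$.
2. No four sample points have diameter at most $2r$. The expected number of such quadruples is $O(Q^4r^{3d})\le L^{O(1)}\theta/\Lambda$.
3. For each power of two $\omega\in[\theta/2,1]$, no close triple of width at most $2\omega$ has a fourth sample point within distance $2r/\omega$ of it. For each $\omega$, the expected number of such configurations is at most $L^{O(1)}\Lambda^{-1}(\omega/\theta)^{d-1}(\theta/\omega)^d\le L^{O(1)}/\Lambda$.

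By item 2, at most three sample points lie within distance $r$ of $z_i$. If there are at most two, then $b_i$ has an affine interpolant on them with gradient of length at most $\eta$. So (1) holds with $\rho=\rho_0$.

Suppose there are three, of width $\omega'$. By item 1, $\omega'>\theta$. Interpolate $b_i$ linearly along the longest side, which needs a gradient of length at most $\eta$. The third point projects onto that side, so the error there is at most $\eta^2/4$. Correct it in the perpendicular direction. The resulting interpolant has $|\nabla A|\le\eta+\eta/(4\omega')$.

If $\omega'\ge1$, then (1) holds with $\rho=\rho_0$. Otherwise take the power of two with $\omega\le\omega'<2\omega$ and let $\rho=\rho_0/\omega$. This is a scale, because $2\rho_0/\theta\le1$. By item 3, there is no further sample point within distance $r/\omega$ of $z_i$, so (1) holds again. □

**Lemma 2.4.** *Let $|u|\le1/4$, and let $a\sim\mathcal A_{\rm yes}$ and $a'\sim\mathcal A_{\rm no}$ be independent of $\xi$. The total variation distance between $\xi+au$ and $\xi+a'u$ is at most $2^{-k}$.*

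*Proof.* Only the component along $u$ matters. For $\xi+au$, the density of this component with respect to the standard Gaussian is $\sum_j\mathbb E[a^j]\,|u|^j\,\mathrm{He}_j/j!$, where the Hermite polynomial $\mathrm{He}_j$ has Gaussian $L_2$ norm $\sqrt{j!}$. The same holds for $a'$. The terms with $j\le k$ agree, and $|\mathbb E[a^j]-\mathbb E[a'^j]|\le2^j$. So the difference has norm at most $\sum_{j>k}2^{-j}$. □

*Proof of Theorem 1.2.* Fix sample points with the property in Lemma 2.3. The observed values are a fixed function of $\xi+\sum_ia_iu_i$, where the sum is over the at most $Q$ occupied cubes. Switch the $a_i$ from $\mathcal A_{\rm yes}$ to $\mathcal A_{\rm no}$ one at a time. Adding the other, independent, summands cannot increase total variation distance, so by Lemma 2.4 the two cases are at distance at most $Q2^{-k}=o(1)$. By Lemma 2.2, a tester must distinguish them. Hence it needs more than $\eta^{-2\alpha}/\Lambda=\varepsilon^{-\alpha}/L^{O(1)}$ samples. □

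## 3 Cells of a Convex Function

This section collects the geometry needed for the tester. Let $\Omega=(0,1)^d$. Fix $g\in\mathcal C$ and a *height* $H\in(0,1]$. For $w\in\Omega$, let $\ell_w$ be an affine function supporting $g$ at $w$, and define
$$M_H(w)=\{v:\ w\pm v\in\Omega,\ \ g(w+v)+g(w-v)-2g(w)<2H\}.$$
This set is open, convex and symmetric. The *cell* of $w$ is $N_H(w)=w+\frac12M_H(w)$. We omit $H$ when it is clear. By convexity,
$$0\le g-\ell_w<2H\ \text{ on }w+M_H(w),\qquad M_H\subseteq M_{H'}\subseteq\tfrac{H'}{H}M_H\ \text{ for }H'\ge H.\tag{2}$$

Let $K=\{(x,t):x\in\Omega,\ t>g(x)\}$ and $\hat w=(w,g(w)+H)$. Then $M(w)$ is the projection of $(K-\hat w)\cap(\hat w-K)$ to $\mathbb R^d$.

**Definition 3.1.** *For $w,y\in\Omega$ and $\lambda\in(0,1)$, we say that $w$* $\lambda$-covers *$y$ if $\hat w\in\lambda\hat y+(1-\lambda)K$. The* $\lambda$-shadow *of a set $W$ consists of the points that are $\lambda$-covered by some $w\in W$.*

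Every point covers itself, and decreasing $\lambda$ weakens the condition.

**Lemma 3.2.**

1. *If $w$ $\lambda$-covers $y$ and $y$ $\lambda'$-covers $z$, then $w$ $\lambda\lambda'$-covers $z$.*
2. *If $w$ $\lambda$-covers $y$, then $\lambda M(y)\subseteq M(w)$ and $\lambda(y-w)\in M(w)$.*
3. *Let $w=\mu y+(1-\mu)y'$ with $y\in\Omega$, $y'\in[0,1]^d$ and $\mu\in(0,1]$. If $\mu g(y)+(1-\mu)g(y')-g(w)\le AH$, then $w$ $\frac{\mu}{A+2}$-covers $y$.*
4. *If $y\in N(w)$, then $w$ and $y$ $\frac16$-cover each other.*

*Proof.* Item 1 follows from the convexity of $K$.

For item 2, write $\hat w=\lambda\hat y+(1-\lambda)q$ with $q\in K$. If $\hat y\pm V\in K$, then $\hat w\pm\lambda V\in K$. Also, both points $\hat w\pm\lambda(\hat y-\hat w)$ lie on the segment from $\hat y$ to $q$.

For item 3, the point $z=\mu\hat y+(1-\mu)\hat y'$ lies over $w$, at most $(A+1)H$ above the graph of $g$. So $\hat w=\frac1{A+2}z+\frac{A+1}{A+2}q$ for some $q\in K$. Every convex combination of $\hat y'$ and $q$ with positive weight on $q$ lies in $K$, which gives the claim.

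For item 4, let $y=w+v/2$ with $v\in M(w)$. Then $w$ is the midpoint of $y$ and $w-v/2$, and $y$ is the midpoint of $w$ and $w+v$. In both cases item 3 applies with $\mu=1/2$ and $A=1$. □

Let $\mathrm{pack}(W)$ be the supremum of the total volume of pairwise disjoint cells with centers in $W$.

**Lemma 3.3** (Covering). *Let $W\subseteq\Omega$.*

1. *The $\lambda$-shadow of $W$ has volume $O(\lambda^{-d}\,\mathrm{pack}(W))$.*
2. *For each constant $\kappa\in(0,1/2)$ there are points $w_i\in W$ such that the sets $w_i+\kappa M(w_i)$ cover $W$, and the cells $N(w_i)$ split into $O(1)$ families of pairwise disjoint cells.*

*Proof.* By Lemma 3.2, the centers of two intersecting cells $\frac1{36}$-cover each other. For item 1, take a maximal family of disjoint cells with centers $w_i\in W$. Each point of the shadow is $\frac\lambda{36}$-covered by some $w_i$, and so lies in $w_i+\frac{36}\lambda M(w_i)$.

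For item 2, take a maximal family of disjoint sets $w_i+\frac\kappa{37}M(w_i)$ with $w_i\in W$. Maximality gives the covering property. If $N(w_j)$ meets $N(w_i)$, then the set chosen for $w_j$ lies in $w_i+40M(w_i)$ and has volume $\Omega(|M(w_i)|)$. So each cell meets $O(1)$ others, and we can color the cells greedily. □

**Lemma 3.4** (Few points have small cells). *For every $V>0$,*
$$|\{w:|M_H(w)|\le V\}|=O\big(L^dVH^{-d/2}+\varepsilon^{p+1}\big).$$

*Proof.* Consider the convex body of approximate subgradients
$$S(w)=\{q:\ g(z)\ge g(w)+\langle q,z-w\rangle-H\ \text{ for all }z\in\Omega\}.$$
We claim that if $v\notin M(w)$, then $\langle q-q',v\rangle\ge H$ for some $q,q'\in S(w)$. Subtracting $\ell_w$, we may assume that $g\ge0$ and $g(w)=0$, so $0\in S(w)$. After possibly negating $v$, either $w+v\notin\Omega$ or $g(w+v)\ge H$. In both cases $g(w+tv)\ge H(t-1)$ whenever $w+tv\in\Omega$. By the Hahn–Banach theorem, this minorant on a line extends to an affine minorant on $\Omega$. Its gradient $q$ lies in $S(w)$ and has $\langle q,v\rangle=H$. This proves the claim.

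Thus $M(w)$ contains the interior of $H\cdot(S(w)-S(w))^\circ$. By John's theorem, the product of the volumes of a symmetric convex body and its polar is $\Omega(1)$. Also $|S-S|=O(|S|)$ for convex $S$. Hence
$$1/|M(w)|=O\big(H^{-d}|S(w)|\big).\tag{3}$$

Discard the points within distance $\varepsilon^{p+1}$ of the boundary. Cover the rest by $O(L^d)$ boxes, in each of which $\min\{w_i,1-w_i\}\in[s_i,2s_i]$ for some $s_1,\dots,s_d$. Fix one box. For $w$ in it, every $q\in S(w)$ has $|q_i|\le2/s_i$. Adding two defining inequalities gives
$$\langle w-w',q-q'\rangle\ge-2H\qquad\text{for }q\in S(w),\ q'\in S(w').$$
Rescale by $w_i\mapsto w_i/s_i$ and $q_i\mapsto s_iq_i$. This preserves both the inner product and volume in $\mathbb R^{2d}$. Now $w+q$ ranges over a set of volume $O(1)$. Two pairs with the same value of $w+q$ satisfy $|w-w'|^2\le2H$. So the pairs $(w,q)$ fill volume $O(H^{d/2})$.

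By (3), the integral of $1/|M(w)|$ over the box is $O(H^{-d/2})$. Markov's inequality completes the proof. □

## 4 An Optimal Tester

---

**Algorithm 1:** Sample-based convexity tester.

**input:** parameters $d,p,\varepsilon$; uniform samples of $f\colon[0,1]^d\to[0,1]$.

1. Draw $\lceil L^{C}\varepsilon^{-\max\{p,\alpha\}}\rceil$ samples, for a sufficiently large $C=C(d,p)$.
2. **Accept** if some $\psi\in\mathcal C$ agrees with $f$ on the sample. Otherwise **reject**.

---

Step 2 is a linear feasibility problem. For each sample point, it asks for an affine function that equals $f$ there, is at most $f$ at the other sample points, and is at most 1 at the vertices of the cube. The algorithm never rejects a function in $\mathcal C$. Its soundness rests on the following lemma.

**Lemma 4.1** (Refinement). *Let $H\in[\varepsilon^2,1]$ and $\beta\in[\varepsilon^{p+1},1]$. Suppose that $g\in\mathcal C$ and that the set $B=\{|f-g|>H\}$ has volume at most $\beta$. Then at least one of the following holds.*

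1. *With probability at least $2/3$, no function in $\mathcal C$ agrees with $f$ on a sample of size $L^{O(1)}H^{-\alpha}/\beta$.*
2. *There is $g'\in\mathcal C$ such that $|g'-g|\le40H$ on $\Omega$, and $|f-g'|=O(H/L)$ outside a set of volume $O(\beta)$.*

*Proof of Theorem 1.3.* Suppose that Algorithm 1 rejects $f$ with probability less than $2/3$. Let $R\ge2$ be a constant exceeding the one hidden in $O(\beta)$ above. Put
$$H_j=R^{-j},\qquad\beta_j=R^{jp}\varepsilon^p/L^2,$$
and let $J=O(L)$ be the first index with $\beta_J\ge1$. For $j<J$ we have $H_j>\varepsilon/L^2$, so
$$H_j^{-\alpha}/\beta_j=L^2\varepsilon^{-p}H_j^{\,p-\alpha}\le L^{O(1)}\varepsilon^{-\max\{p,\alpha\}}.$$
Hence the first alternative of Lemma 4.1 never holds for $(H_j,\beta_j)$. Starting from $g_0=0$, the second alternative gives $g_1,\dots,g_J\in\mathcal C$ such that $|f-g_j|\le H_j$ outside volume $\beta_j$, and $|g_{j+1}-g_j|\le40H_j$.

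Consequently $|f-g_J|\le81H_j$ outside volume $\beta_j$, for every $j\le J$. Therefore
$$\int|f-g_J|^p\le(81H_J)^p+\sum_{j=1}^J(81H_{j-1})^p\beta_j=O(\varepsilon^p/L)<\varepsilon^p.\qquad\square$$

The rest of this section proves Lemma 4.1. All cells are taken with respect to $g$, and have height $H$ unless stated otherwise.

### 4.1 Local tests

Set
$$Q=\frac{L^dH^{-\alpha}}\beta,\qquad H^*=H^{2\alpha/d}\ge H,\qquad\nu=\Big(\frac H{H^*}\Big)^{d/2}=H^{d/2-\alpha}.$$
The value of $\alpha$ enters the proof through the identity
$$\nu^{(3d-1)/d}=H^{\alpha}.\tag{4}$$
We also use the constants $c=1/(400d)$ and $\mu_0=c/(162d)$, a sufficiently small constant $\tau_0>0$, and
$$s=L^{-2},\qquad\sigma=s^3,\qquad\tau=s^{2d+4}.$$

**Definition 4.2.** *A point $w\in\Omega$ is* regular *if $Q|M_H(w)|\ge\nu$, $Q|M_{H^*}(w)|\ge1$, and $B$ occupies at most a $\tau_0$ fraction of each of $N_H(w)$ and $N_{H^*}(w)$.*

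**Claim 4.3.** *The set of irregular points has $\mathrm{pack}=O(\beta)$.*

*Proof.* We show that the union of their cells has volume $O(\beta)$. Recall that $N_H(w)\subseteq N_{H^*}(w)$.

Suppose that $w$ fails the volume condition at height $X\in\{H,H^*\}$. By Lemma 3.2, every $y\in N_X(w)$ has $|M_X(y)|\le6^d\beta X^{d/2}/L^d$. Such points have volume $O(\beta)$ by Lemma 3.4.

The points that fail the density condition at height $X$ have $\mathrm{pack}\le\beta/\tau_0$ at that height. Their cells lie in their $\frac16$-shadow at that height, which has volume $O(\beta)$ by Lemma 3.3. □

Fix a regular point $w$. Let $H_w=H$ if $Q|M_H(w)|\ge1$, and $H_w=H^*$ otherwise. Write $M=M_H(w)$ and $M'=M_{H_w}(w)$, so that $Q|M'|\ge1$ in both cases. Define the set of *perturbations*
$$Y=\sigma\frac H{H_w}M'\subseteq\sigma M.$$
By John's theorem, there is a centered parallelepiped $P=P_w$ with $P\subseteq M\subseteq dP$. When discussing a single $w$, we move the origin to $w$ and put $h=(f-\ell_w)/H$. By (2), $-1\le h\le3$ on $M\setminus B$.

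A vertex $y$ of the domain is *near* $w$ if $\mu_0y\in cP$. For a point $a\in4cP$, consider the following experiments. They are used only in the analysis.

- **Line test.** Choose $v\in4cP$, $t\in[-2,-1]\cup[2,3]$ and $u\in Y$ uniformly and independently. The test fails if
$$h(a+tv+u)<(1-t)h(a)+t\,h(a+v)-\sqrt\sigma.$$
- **Vertex test**, one for each near vertex $y$. Choose $\mu\in[0,\mu_0]$ and $u\in Y$ uniformly and independently. The test fails if
$$h\big(a+\mu(y-a)+u\big)>(1-\mu)h(a)+\mu\,\frac{1-\ell_w(y)}H+\sqrt\sigma.$$

The vertex tests enforce the upper bound 1 on the range. All points at which $h$ is evaluated lie in $20cP\subseteq N(w)$, and this remains true if $u$ is replaced by 0.

Call $a$ *exposed* if one of its tests fails with probability at least $\tau$. Let $E_w$ be the set of exposed points.

### 4.2 Exposed points lead to rejection

**Lemma 4.4.** *Suppose that some regular points $w_i$ with pairwise disjoint cells satisfy $\sum_i|E_{w_i}|\ge\tau\beta$. Then the first alternative of Lemma 4.1 holds.*

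*Proof.* Draw four independent Poisson samples of intensity $Q$. We show that with probability $L^{-O(1)}$, no function in $\mathcal C$ fits their union. Repeating $L^{O(1)}$ times and applying Markov's inequality to the total number of points then proves the lemma.

**Finding a failed test.** Fix $w=w_i$. The first sample contains a point $a\in E_w$ with probability $\Omega(\min\{1,Q|E_w|\})$.

Suppose that $a$ is exposed by the line test. With probability $\Omega(\min\{1,Q|M|\})$, the second sample supplies a point $a+v$ with $v$ uniform in $4cP$. Let $\|\cdot\|$ be the norm with unit ball $M'$. Let $r=c'\tau(|M|/|M'|)^{1/d}$ for a small constant $c'$. Then
$$\Pr[\|v\|<r]\le r^d|M'|/|4cP|\le\tau/4.$$
So with probability at least $\tau/4$, the vector $v$ has $\|v\|\ge r$, and the test fails with probability at least $\tau/2$ over $t$ and $u$.

Fix such a $v$. For each $z$, the values of $t$ with $z-a-tv\in Y$ form an interval of length at most $2\sigma H/(H_wr)$. So the density of $a+tv+u$ is $O(\sigma H/(H_wr|Y|))$. The points that complete a failed test therefore have volume at least
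$$L^{-O(1)}\,(H/H_w)^{d-1}\,|M'|^{1-1/d}\,|M|^{1/d}.\tag{5}$$

If $a$ is exposed by a vertex test, the direction $y-a$ has norm at least $1/2\ge r$, because $y\notin M'$. So (5) holds in this case too, and the second sample is not needed.

The third sample hits a set of volume $V$ with probability $\Omega(\min\{1,QV\})$. Thus the first three samples contain a failed test for $w$ with probability at least $L^{-O(1)}\min\{1,Q|E_w|\}\,\pi_w$. Here $\pi_w=1$ if $Q|M|\ge1$. Otherwise, by regularity and (4), we may take
$$\pi_w=\nu\cdot(H/H^*)^{d-1}\nu^{1/d}=\nu^{(3d-1)/d}=H^\alpha.$$

If $Q|E_{w_i}|\ge1$ for some $i$, then $\pi_{w_i}=1$, and this cell alone succeeds with probability $L^{-O(1)}$. Otherwise the success probabilities sum to at least $L^{-O(1)}Q\tau\beta H^\alpha\ge L^{-O(1)}$. The cells are disjoint, so the events are independent. In both cases a failed test is found with probability $L^{-O(1)}$.

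**Controlling the gradient.** Fix $w$ for which a failed test was found. Choose coordinates centered at $w$ in which $P'=(-1,1)^d$ satisfies $P'\subseteq M'\subseteq dP'$. Consider the translates of $\frac1{100}P'$ centered at $0$ and at the points of $\{\pm\frac14\}^d$. Each lies in $\frac12M'$ and has volume $\Omega(1/Q)$. For small $\tau_0$, at most half of each belongs to $B$. So with constant probability, the fourth sample has a point outside $B$ in every one of them. At these points $|f-\ell_w|\le3H_w$.

Suppose that $\psi\in\mathcal C$ fits all four samples. The $2^d$ outer points give $\psi-\ell_w\le3H_w$ on $\frac15P'$. Reflection through the central point then gives $\psi-\ell_w\ge-9H_w$ on $\frac1{10}P'$. Hence the convex function $\psi-\ell_w$ is $O(H_w)$-Lipschitz in the norm $\|\cdot\|$ on $\frac1{20}P'\supseteq20cP$.

It follows that removing the perturbation $u$ changes $(\psi-\ell_w)/H$ by $O(\sigma)<\sqrt\sigma$. A failed line test now gives $\psi(a+tv)<(1-t)\psi(a)+t\psi(a+v)$ with $t\notin[0,1]$. A failed vertex test gives $\psi(a+\mu(y-a))>(1-\mu)\psi(a)+\mu$. Both are impossible for $\psi\in\mathcal C$. □

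From now on, assume that the hypothesis of Lemma 4.4 is false. Call $w$ *good* if it is regular and $|E_w|\le\tau|P_w|$. Call the other points of $\Omega$ *bad*. By our assumption and Claim 4.3,
$$\mathrm{pack}(\{\text{bad points}\})=O(\beta).\tag{6}$$

### 4.3 Convex approximation in a good cell

**Lemma 4.5.** *Let $w$ be good, and place the origin at $w$. There is a convex function $\varphi\colon3cP\to[-10,10]$ such that:*

1. *$\varphi$ is $O(1)$-Lipschitz on $\frac52cP$, in the norm with unit ball $P$;*
2. *$|h-\varphi|=O(s)$ on $2cP\setminus E_w$;*
3. *for each near vertex $y$ there is $\mu\in[\mu_0/2,\mu_0]$ with $\varphi(\mu y)\le(1-\mu)\varphi(0)+\mu\frac{1-\ell_w(y)}H+O(s)$.*

*Proof.* First, every $a\in4cP$ with $|h(a)|>10$ is exposed. Indeed, for small $\tau_0$ and any $t,u$, the points $a+v$ and $a+tv+u$ both avoid $B$ with probability at least $1/2$. Their values then lie in $[-1,3]$. The line test fails for negative $t$ if $h(a)>10$, and for positive $t$ if $h(a)<-10$.

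Let $\tilde h$ equal $h$ on $4cP\setminus E_w$ and 0 elsewhere, so that $|\tilde h|\le10$. Let $\Phi_r(x)$ be the average of $\tilde h$ over $x+rP$.

Suppose that $a\notin E_w$, $t_0\in\{-1,2\}$, $r\in[s^2,s]$, and that $a$, $v_0$, $a+v_0$ and $a+t_0v_0$ all lie in $\frac72cP$. We claim that
$$\Phi_{|t_0|r}(a+t_0v_0)\ge(1-t_0)h(a)+t_0\Phi_r(a+v_0)-O(s).\tag{7}$$
Condition the line test on $v\in v_0+rP$ and $|t-t_0|\le\sigma$. It then fails with probability $O(\tau/(r^d\sigma))=O(s)$. Its two random points avoid $E_w$ except with probability $O(\tau/r^d)=O(s)$. The law of $a+tv+u$ is within total variation distance $O(\sigma/r)=O(s)$ of the uniform law on $a+t_0v_0+|t_0|rP$. Taking expectations gives (7).

Let $\Phi=\Phi_s$. This function is $O(1/s)$-Lipschitz, so averaging it over translates by $s^2P$ changes it by $O(s)$. Apply (7) with $t_0=-1$ and $r=s^2$, and average over $a\in x+sP$. Only an $O(s)$ fraction of these $a$ are exposed. We obtain
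$$2\Phi(x)\le\Phi(x+v_0)+\Phi(x-v_0)+O(s)\qquad\text{whenever }x\pm v_0\in3cP.$$
On a segment in $3cP$, let $m$ be the maximum excess of $\Phi$ over its chord. Reflecting the nearer endpoint through a maximizer gives $m\le m/2+O(s)$, so $m=O(s)$. Applying this $d$ times bounds the excess for convex combinations of $d+1$ points. By Carathéodory's theorem, the convex envelope $\varphi$ of $\Phi$ on $3cP$ is within $O(s)$ of $\Phi$. Item 1 holds because $\varphi$ is convex and bounded.

For item 2, apply (7) with $v_0=0$ and $r=s$. The two values of $t_0$ give
$$2\Phi(a)-\Phi_{2s}(a)-O(s)\le h(a)\le\Phi(a)+O(s).$$
The number $\Phi_{2s}(a)$ is the average of $\Phi$ over the vertices of $a+sP$. By item 1, it equals $\varphi(a)+O(s)$.

For item 3, choose $a\in sP$ uniformly and run the vertex test conditioned on $\mu\ge\mu_0/2$. With probability $1-O(s)$, the test does not fail and both of its points avoid $E_w$. These points are within distance $O(s)$ of $0$ and of $\mu y$. Now apply items 1 and 2. □

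For good $w$, let $\varphi_w=\ell_w+H\varphi$, written in the original coordinates, and define $F(w)=\varphi_w(w)$. Then $|F-g|\le10H$ at all good points.

**Claim 4.6.** *If $w$ and $y$ are good and $y\in w+cP_w$, then $|F(y)-\varphi_w(y)|=O(sH)$.*

*Proof.* By Lemma 3.2, each of $M(w)$ and $M(y)$ lies in 6 times the other. So the set $y+sP_y$ lies in $w+2cP_w$ and has volume greater than $|E_w|+|E_y|$. Pick a point $a$ in it that belongs to neither $E_w$ nor $E_y$. Both $\varphi_w(a)$ and $\varphi_y(a)$ equal $f(a)+O(sH)$.

By (2), $|\ell_w-\ell_y|\le2H$ on $y+\frac1{12}M(y)$. So the affine function $\ell_w-\ell_y$ changes by $O(sH)$ between $a$ and $y$. By item 1 of Lemma 4.5, so does $\varphi_w-\varphi_y$. □

We record three consequences. First, if $w$ and $w\pm v$ are good and $v\in cP_w$, then
$$2F(w)\le F(w+v)+F(w-v)+O(sH).\tag{8}$$

Second, for regular $w$ the set $M(w)$ has volume at least $\varepsilon^{O(1)}$ and diameter $O(1)$. So it contains a centered ball of radius $\varepsilon^{O(1)}$, and $|\nabla\ell_w|\le\varepsilon^{-O(1)}$. Hence there is a constant $C_0$ such that
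$$|F(y)-F(w)|=O(sH)\qquad\text{for good }w,y\text{ with }|y-w|\le\varepsilon^{C_0}.\tag{9}$$

Third, apply item 2 of Lemma 3.3 to the good points, with $\kappa=c/d$. The resulting centers satisfy $\sum_i|E_{w_i}|=O(\tau\beta)$, because the hypothesis of Lemma 4.4 is false. By Lemma 4.5 and Claim 4.6,
$$|f-F|=O(sH)\quad\text{at all good points outside a set of volume }O(\beta).\tag{10}$$

### 4.4 Assembling a convex function

Call a subset of $\Omega$ *flat* if, on that set, $g$ is within $40H$ of an affine function.

**Lemma 4.7.** *On a flat segment that consists of good points, $F$ exceeds its chord by at most $O(H/L)$.*

*Proof.* Write the segment as $z_t=(1-t)y+ty'$, and let $m(t)=\min\{t,1-t\}$. The second difference of $g$ at $z_t$ with step $m(t)(y'-y)$ is at most $160H$. So $\kappa\,m(t)(y'-y)\in cP_{z_t}$, where $\kappa=c/(81d)$.

Let $t_*=\varepsilon^{C_0+1}$. For $t\in[t_*,1-t_*]$, define
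$$\Psi(t)=F(z_t)-(1-t)F(y)-tF(y')-C_1sH\ln\big(t(1-t)\big),$$
where $C_1$ is a large constant. The second difference of $-\ln(t(1-t))$ with step $\kappa m(t)$ is at least $\kappa^2$. By (8), whenever $m(t)\ge2t_*$, one of the two values $\Psi(t\pm\kappa m(t))$ is at least $\Psi(t)+sH$.

Since $\Psi$ is bounded, repeating this step leads to a point with $m(t)<2t_*$. There $\Psi=O(sHL)=O(H/L)$ by (9). So $\Psi\le O(H/L)$ everywhere. The logarithmic term is nonnegative, so the lemma follows for $m(t)\ge t_*$. For the remaining $t$ it follows directly from (9). □

*Proof of Lemma 4.1.* By Lemma 4.4, we may work under the assumption made at the end of Section 4.2. Let $\lambda=1/216$. Let $Z$ and $Z'$ be the complements in $\Omega$ of the $\lambda$-shadow and the $\lambda^2$-shadow of the bad points, respectively. Then $Z'\subseteq Z$, and:

- every point that $\lambda$-covers a point of $Z$ is good;
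- every point that $\lambda$-covers a point of $Z'$ lies in $Z$;
- $|\Omega\setminus Z'|=O(\beta)$, by (6) and Lemma 3.3.

Define a function $U$ on $\Omega$ and on the vertices of the cube by
$$U=F\ \text{ on }Z,\qquad U=g+40H\ \text{ on }\Omega\setminus Z,\qquad U=1\ \text{ at the vertices}.$$
Let $G$ be the largest convex function on $[0,1]^d$ that is at most $U$ wherever $U$ is defined. Then $G\le1$, and $g-10H\le G\le g+40H$ on $\Omega$. We will show that
$$F(x)-O(H/L)\le G(x)\le F(x)\qquad\text{for }x\in Z'.\tag{11}$$
Together with (10), this proves the lemma with $g'=\max\{G,0\}$.

The upper bound in (11) holds by definition. For the lower bound, fix $x\in Z'$ and an affine function $\ell$ supporting $G$ at $x$. The point $x$ lies in the closed convex hull of $\{U\le\ell+sH\}$. Otherwise we could add a small multiple of a separating affine function to $\ell$, keeping it below $U$ and raising it at $x$. So there are points $y_0,\dots,y_d$ with $U(y_i)\le\ell(y_i)+sH$ that have a convex combination $x'$ as close to $x$ as we wish.

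Let $T$ be the convex hull of $x,y_0,\dots,y_d$. We have $g\le\ell+11H$ at these points, and hence on $T$. Also $\ell\le g+40H$ on $\Omega$. So $T\cap\Omega$ is flat. By item 3 of Lemma 3.2 with $A=52$, a convex combination of points of $T$ that puts weight at least $1/4$ on some $y\in T\cap\Omega$ $\lambda$-covers $y$. In particular, every such combination with weight at least $1/4$ on $x$ lies in $Z$.

Let $m_i=(x+y_i)/2$. We claim that
$$F(m_i)\le\tfrac12\big(F(x)+U(y_i)\big)+O(H/L).\tag{12}$$

**Case 1: $y_i\in\Omega\setminus Z$.** The concave function $\ell-g$ is at least $39H$ at $y_i$ and at least $-10H$ at $x$. So it exceeds $14H$ at $m_i$. But $m_i\in Z$, so $\ell(m_i)\le F(m_i)\le g(m_i)+10H$. This case cannot occur.

**Case 2: $y_i\in Z$.** Each point of the segment $[x,y_i]$ $\lambda$-covers one of the endpoints, and so is good. Lemma 4.7 gives (12).

**Case 3: $y_i$ is a vertex.** By flatness, the second difference of $g$ at $m_i$ with step $(y_i-m_i)/2$ is at most $160H$. So $(y_i-m_i)/162\in M(m_i)$, and $y_i$ is near $m_i$. Take $\mu$ from item 3 of Lemma 4.5, and let $z=m_i+\mu(y_i-m_i)$. The segment $[x,z]$ lies in $Z$. That item and Claim 4.6 give
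$$F(z)\le(1-\mu)F(m_i)+\mu+O(sH).$$
Lemma 4.7 gives
$$(1+\mu)F(m_i)\le\mu F(x)+F(z)+O(H/L).$$
Adding the two inequalities and dividing by $2\mu\ge\mu_0$ gives (12).

Finally, the convex hull of $m_0,\dots,m_d$ is flat and lies in $Z$. Applying Lemma 4.7 $d$ times, and then (12), gives
$$F\Big(\frac{x+x'}2\Big)\le\tfrac12\big(F(x)+\ell(x')\big)+O(H/L).$$
For $x'$ close enough to $x$, the left side is $F(x)+O(sH)$ by (9), and $\ell(x')\le G(x)+sH$. Thus $F(x)\le G(x)+O(H/L)$, which proves (11). □

## 5 Open Problems

- (Growing dimension) Our constants and logarithmic factors depend on $d$. What is the sample complexity when $\varepsilon$ is constant and $d$ grows?
- (Coarse grids) Our results concern the continuous cube. On $[n]^d$ with small $n$, exactly collinear triples become common. How does the exponent depend on the relation between $n$ and $1/\varepsilon$?
- (Tolerance) Algorithm 1 relies on a few rare triples, so small noise can make it reject. Is tolerant testing of convexity from samples as costly as learning?
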